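# The Price of a Decomposable Loss for Cox Proportional Hazards Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online and federated methods for the Cox model often replace the partial likelihood by statistics that add over subjects. We determine, up to logarithmic factors, how large such statistics must be. The setting has $N$ independent subjects, a fixed number of bounded covariates, and a positive $q$-Hölder baseline hazard. Censoring is conditionally independent and leaves a positive chance of complete follow-up, but is otherwise arbitrary.

Uniform root-$N$ estimation from sums requires about $N^{1/(2q+3)}$ bits, however many adaptive rounds are used. The same bound holds for every communication protocol between two heterogeneous sites whose pooled population follows the model. Conversely, one randomized additive summary of this size, designed for given $N$ and $q$, yields an estimator asymptotically equivalent to the pooled partial likelihood estimator. For $q=2$ the size is $N^{1/7}$, whereas the renewable sieve method COLSA stores more than $N^{1/3}$ numbers. For $q\ge1/2$ and any budget $B$ above a polylogarithmic minimum, the optimal squared error is $N^{-1}(1+N^{1/(2q+3)}/B)$, up to logarithmic factors.

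## 1. Introduction

Survival data from registries and hospital networks are usually held in pieces, and the analyst wants the Cox regression that would have been fitted to their union. Each term of the partial likelihood involves everyone still at risk, so the pieces cannot be processed separately. A statistic that adds over subjects avoids this difficulty. It can be updated on arrival, merged in any order, corrected when a record is withdrawn, and computed by secure aggregation (Bonawitz et al., 2017).

Several methods therefore use a decomposable substitute for the partial likelihood. Hu et al. (2026) introduced COLSA, which approximates the log-baseline hazard by Bernstein polynomials and accumulates Hessians of the full likelihood. Its aim is the efficiency of the pooled estimator, called the oracle, with constant memory. However, its theory takes a polynomial degree above $N^{1/(2q+2)}$, so the stored Hessian has more than $N^{1/(q+1)}$ entries. This leaves open whether a better decomposable loss could have bounded size and, if not, how small it could be.

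This paper answers both questions for fixed-dimensional bounded covariates, under the conditions of Section 4.1.

First, a polynomial size is unavoidable. With unrestricted censoring, a method that sees the data only through sums needs $N^{1/(2q+3)}$ bits, up to logarithms, to be uniformly root-$N$ consistent. This holds for every choice of loss, basis and number of iterations. The bound also applies to arbitrary federated or streaming algorithms when the sites may be different populations. That situation is natural when batches are states or cancer types, as in the applications of Hu et al.

Second, this size is enough for oracle efficiency in a single round. We add a random sign function to a local polynomial sieve. It turns the approximation errors of different time bins into uncorrelated noise, which permits a sieve polynomially coarser than COLSA's. For $q\ge1/2$, the same construction has the optimal rate at smaller budgets, up to logarithms.

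Third, we find how the exponent depends on the assumptions. If the censoring survival function is $r$-Hölder with $1<r\le q+1$, it becomes $1/(2q+2r+1)$. If proportional hazards and smoothness are dropped, and the observed times have a bounded density, the exponent for reproducing the oracle is $1/3$.

The results are asymptotic and the lower bounds are minimax. No numerical experiments are reported.

## 2. Related Work

**Distributed and Online Survival Analysis.** WebDISCO (Lu et al., 2015) and ODAC (Duan et al., 2020) exchange quantities indexed by the pooled event times. Andreux et al. (2020) obtain a decomposable loss by discretizing time, and Wu et al. (2021) use piecewise-constant hazards. COLSA combines a growing sieve with renewable estimation (Luo & Song, 2020). Iashchinskaia & Gladin (2026) match the oracle with slightly more than $N^{1/4}$ grouped risk sets, but their objective still requires access to the pooled risk sets.

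When all sites sample the same population, local partial likelihoods are valid and little communication is needed (Lin & Zeng, 2010; Bayle et al., 2025). Mini-batch partial likelihoods play the same role for randomly ordered streams (Tarkhan & Simon, 2024; Zeng et al., 2026). These methods are not additive and they rely on homogeneity, so they do not conflict with our lower bound.

**Memory and Communication Lower Bounds.** Quan & Lin (2024) bound the memory needed to estimate a whole function, and Hung & Yu (2025) study Cox regression under privacy constraints. Our target is a fixed-dimensional coefficient with no privacy constraint.

We reduce from two-party correlation detection (Hadar et al., 2019), a form of the Gap-Hamming problem (Chakrabarti & Regev, 2012). Gopalan et al. (2025) show that estimating $\Pr(x>y)$ to accuracy $\epsilon$, when two parties hold the laws of $x$ and $y$, costs about $\epsilon^{-2/3}$ bits. This is the closest analogue of our exponent $1/3$.

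The additional difficulty in the Cox model is that any time window identifies the coefficient. A hard instance must hide it in all windows while keeping the pooled hazards exactly proportional. Our instance uses products of bump functions, as in Robins et al. (2009), and divides their factors between the sites.

**Randomized Bias Correction.** Estimating an inner product from two random-sign sums is due to Alon et al. (1999, 2002). The half-order gain from randomization is classical in numerical integration (Bakhvalov, 1959). Estimating a second-order remainder follows the idea of Robins et al. (2008). Our estimator combines these three ideas.

## 3. Methodology

### 3.1. Problem Formulation

Follow-up is scaled to $[0,1]$. We observe i.i.d. records $\mathcal O_i=(X_i,Y_i,\Delta_i)$, $i\le N$, with $Y=\min(T,C)$ and $\Delta=\mathbb I(T\le C)$. The hazard of $T$ is
$$\lambda(t\mid X)=\lambda_0(t)\exp(X^\top\beta_0),\qquad \beta_0\in\mathbb R^d.$$
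The oracle $\hat\beta_{\rm or}$ maximizes the partial likelihood of all $N$ records.

We consider two kinds of access to the data. In both, computation and shared or private randomness are free.

**Additive Protocols:** In each round, the analyst uses the earlier answers to choose a finite abelian group $\mathbb G$ and a $\mathbb G$-valued map $\Phi$. The analyst receives $\sum_i\Phi(i,\mathcal O_i)$ at a cost of $\lceil\log_2|\mathbb G|\rceil$ bits. The total cost is at most $B$, and the estimate is computed from the answers. This covers finite-precision values, gradients and Hessians of any decomposable loss, summed over any batches.

**Two-Site Protocols:** Each record carries a site label in $\{1,2\}$, and the labelled records are i.i.d. The conditional law of the label given the record is unknown and unrestricted. Thus the Cox model describes the pooled population, and site membership may be prognostic. Each site sees its own records and their indices. The sites exchange at most $B$ bits in any number of rounds, and the estimate is computed from the transcript and the shared randomness.

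Two sites can simulate an additive protocol with $2B$ bits. They can also simulate an algorithm that makes $s$ passes with $B$ bits of memory over a stream ordered by site, using $2sB$ bits. A two-site lower bound therefore covers all three settings.

### 3.2. Sieve Approximation via Local Polynomials

For $a=0,1,2$, define the risk sums and event measures
$$S^{(a)}(t,\beta)=\frac1N\sum_iX_i^{\otimes a}e^{X_i^\top\beta}\mathbb I(Y_i\ge t),\qquad F^{(a)}=\frac1N\sum_iX_i^{\otimes a}\Delta_i\delta_{Y_i}.$$
Divide $[0,1)$ into $J$ bins $I_j=[t_j,t_j+h)$, where $h=1/J$, and write $\langle g\rangle_j=h^{-1}\int_{I_j}g\,dt$.

For each $\beta$, let $\hat\lambda_j$ and $\hat\mu_j$ be the scalar and vector polynomials of degree at most $k$ such that, for every polynomial $g$ of degree at most $k$,
$$\int_{I_j}g\,\{dF^{(0)}-S^{(0)}\hat\lambda_j\,dt\}=0,\qquad \int_{I_j}g\,\{S^{(1)}-\hat\mu_jS^{(0)}\}\,dt=0. \tag{1}$$
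They approximate the baseline hazard and the risk-set mean $\bar X=S^{(1)}/S^{(0)}$. On $I_j$, the residuals are
$$dE^{(a)}=dF^{(a)}-S^{(a)}\hat\lambda_j\,dt,\qquad Z=\frac{S^{(1)}-\hat\mu_jS^{(0)}}{\langle S^{(0)}\rangle_j}.$$
The sieve score of bin $j$ is $E^{(1)}(I_j)$. Its leading bias is the inner product $\int_{I_j}Z\,dE^{(0)}$, which is not additive over subjects.

### 3.3. Random-Sign Correction

Cut each bin into $M$ equal cells. Let $\sigma(t)$ take an independent uniform sign on each cell. Independently, choose a set $\mathcal J$ of $m$ cyclically consecutive *active* bins with a uniform starting point. Both choices are made before seeing the data.

Let $\hat\nu_j=N^{-1}\sum_i\mathbb I(Y_i\in I_j)$ and $\hat w_j=\min(1,\omega h/\hat\nu_j)$. These weights discount bins in which censoring is concentrated. The estimating function is
$$U(\beta)=\sum_{j\in\mathcal J}\hat w_j\Big\{E^{(1)}(I_j)-M\langle\sigma Z\rangle_j\int_{I_j}\sigma\,dE^{(0)}\Big\}. \tag{2}$$
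Averaged over the signs, the product in (2) is the missing inner product at the resolution of the cells. Its random errors are uncorrelated across bins.

For inference we use
$$\hat H(\beta)=\sum_{j\in\mathcal J}\hat w_jF^{(0)}(I_j)\hat V_j,\qquad \hat V_j=\frac{\langle S^{(2)}\rangle_j}{\langle S^{(0)}\rangle_j}-\Big(\frac{\langle S^{(1)}\rangle_j}{\langle S^{(0)}\rangle_j}\Big)^{\otimes2}.$$

### 3.4. Implementation as One Additive Summary

Let $b_{jl}(t)=\{(t-t_j)/h\}^l\,\mathbb I(t\in I_j)$. For each active bin, store the count $N\hat\nu_j$ and the sums
$$\sum_iX_i^\iota\Delta_i\,g(Y_i),\qquad \sum_iX_i^\iota\int_0^{Y_i}g(t)\,dt. \tag{3}$$
Here $g$ ranges over $\{b_{jl},\sigma b_{jl}:0\le l\le2k\}$, and $X^\iota$ ranges over monomials of degree at most $\lceil\log N\rceil+2$. Each summand is rounded to a multiple of a sufficiently large fixed power of $1/N$.

For bounded covariates, this is a one-round additive protocol with $O(m\log^{d+1}N)$ bits. The proofs need only four-wise independent signs, so the random seed takes $O(\log N)$ bits.

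Replacing $e^{X^\top\beta}$ by its Taylor polynomial of degree $\lceil\log N\rceil$ gives versions $\tilde U,\tilde H$ of $U,\hat H$ that depend only on the summary. The estimator $\hat\beta$ minimizes $\|\tilde U\|$ over $\Theta=\{\|\beta\|\le L+1\}$, with $L$ as in Section 4.1. It is set to zero if undefined.

### 3.5. Hyperparameter Selection

Given the smoothness indices $q$ and $r$ below, take
$$k=\lceil q\rceil,\qquad J=\big\lceil(N\log^3N)^{1/(2q+2r+1)}\big\rceil,\qquad M=\lceil J^{3/4}\rceil,\qquad \omega=\log N. \tag{4}$$
The budget determines $m\in\{1,\dots,J\}$.

## 4. Theoretical Guarantees

### 4.1. Regularity Conditions

Call a function $(s,L)$-Hölder if its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and the last is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $d$, $L$, $q>0$ and $r\in[1,q+1]$. Let $\mathcal P_{q,r}$ be the class of Cox laws satisfying the following conditions.

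- (C1) $\|\beta_0\|\le L$.
- (C2) On $[0,1]$, $\lambda_0$ is $(q,L)$-Hölder and $\lambda_0\ge1/L$.
- (C3) $\|X\|\le L$ and $\mathrm{Cov}(X)\succeq I_d/L$.
- (C4) $T$ and $C$ are independent given $X$, $C\in[0,1]$, and $\Pr(C=1\mid X)\ge1/L$.
- (C5) If $r>1$, then $G(t\mid x)=\Pr(C\ge t\mid X=x)$ is $(r,L)$-Hölder on $[0,1]$ for every $x$. If $r=1$, nothing further is assumed.

Up to constants, (C2) is equivalent to Hölder smoothness of $\log\lambda_0$. The case $r=1$ allows discrete or singular censoring that depends on $X$. It corresponds to the setting of Hu et al. (2026), who take $q\ge2$.

Write $I(\beta_0)$ for the efficient information, and set
$$J_*=N^{1/(2q+2r+1)}.$$

### 4.2. Main Results

**Theorem 4.1** (Lower Bound). *Let $L$ be at least a constant $L_0(q)$, and fix any covariate distribution satisfying (C3). There is $c>0$ such that the following holds for all large $N$ and all $B\ge\max(\log N,J_*^{1-2q})$. For every $B$-bit additive or two-site protocol with output $\check\beta$, there is a law in $\mathcal P_{q,r}$ with this covariate distribution, together with a labelling rule in the two-site case, under which*
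$$\Pr\Big\{\|\check\beta-\beta_0\|^2\ge\frac cN\Big(1+\frac{J_*}{B\log^2N}\Big)\Big\}\ge\frac13 .$$

**Theorem 4.2** (Rate, Asymptotic Normality and Oracle Efficiency). *Use (4) and any $1\le m\le J$. Uniformly over $\mathcal P_{q,r}$,*
$$\|\hat\beta-\beta_0\|^2=O_p\Big(\frac J{mN}\Big),\qquad \{N\tilde H(\hat\beta)\}^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,I_d).$$
*If $m=J$, then under each law in $\mathcal P_{q,r}$,*
$$\sqrt N(\hat\beta-\hat\beta_{\rm or})\xrightarrow{p}0,\qquad \sqrt N(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,I^{-1}(\beta_0)).$$

**Corollary 4.3** (The Price of Decomposability). *Let $L\ge L_0(q)$, with $\mathcal P_{q,r}$ nonempty. The following hold for both additive and two-site protocols.*

*(i) If $B=o(J_*/\log^2N)$, no protocol is root-$N$ consistent uniformly over $\mathcal P_{q,r}$. One round and $O(J_*\log^{d+2}N)$ bits suffice for oracle efficiency.*

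*(ii) If $q\ge1/2$ and $B$ exceeds a sufficiently large multiple of $\log^{d+1}N$, the minimax squared error in probability is $N^{-1}(1+J_*/B)$, up to powers of $\log N$.*

The last result does not assume proportional hazards. Let $\mathcal Q$ be the class of laws satisfying (C3) for which:

- $Y\in[0,1]$ has density at most $L$ on $[0,1)$;
- $\Pr(Y=1\mid X)\ge1/L$, and $\Delta=0$ when $Y=1$;
- $\Pr(\Delta=1)\ge1/L$.

**Theorem 4.4** (Reproducing the Oracle without the Model). *Use (4) with $q=0$, $r=1$ and $m=J$, so that the summary has $O(N^{1/3}\log^{d+2}N)$ bits. Uniformly over $\mathcal Q$,*
$$\sqrt N\|\hat\beta-\hat\beta_{\rm or}\|\,\mathbb I(\hat\beta_{\rm or}\in\Theta)\xrightarrow{p}0.$$
*For large enough $L$ and any $\epsilon>0$, no additive or two-site protocol with $N^{1/3-\epsilon}$ bits has this property.*

**Remark (Scope for Online Methods):** On streams ordered by heterogeneous site, Theorem 4.1 bounds the memory of any one-pass algorithm, including COLSA. On i.i.d. batches, it bounds the total size of all sums that an additive method evaluates. The estimator $\hat\beta$ does not depend on the order or batching of the records.

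## 5. Conclusion

Under (C1)–(C4), a decomposable replacement for the partial likelihood needs $N^{1/(2q+3)}$ bits, up to logarithms, to attain the root-$N$ rate uniformly. Interaction does not lower this exponent, and oracle efficiency does not raise it.

The exact logarithmic factors remain open, and they may dominate at practical sample sizes. The construction needs $N$ and the smoothness indices in advance. For $q<1/2$, the threshold is settled, but the optimal error below $J_*^{1-2q}$ bits is not.

## References

Alon, N., Matias, Y., and Szegedy, M. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.

Alon, N., Gibbons, P., Matias, Y., and Szegedy, M. Tracking join and self-join sizes in limited storage. *J. Comput. Syst. Sci.*, 2002.

Andersen, P. K. and Gill, R. D. Cox's regression model for counting processes: a large sample study. *Ann. Statist.*, 1982.

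Andreux, M., Manoel, A., Menuet, R., Saillard, C., and Simpson, C. Federated survival analysis with discrete-time Cox models. arXiv:2006.08997, 2020.

Bakhvalov, N. S. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, 1959.

Bayle, P., Fan, J., and Lou, Z. Communication-efficient distributed estimation and inference for Cox's model. arXiv:2302.12111, 2025.

Bonawitz, K., et al. Practical secure aggregation for privacy-preserving machine learning. *ACM CCS*, 2017.

Chakrabarti, A. and Regev, O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

Duan, R., et al. Learning from local to global: an efficient distributed algorithm for modeling time-to-event data. *JAMIA*, 2020.

Gopalan, P., Meka, R., Raghavendra, P., Singhal, M., and Wigderson, A. The communication complexity of distributed estimation. Preprint, 2025.

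Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. *STOC*, 2019.

Hu, M., Gong, Z., Shi, X., Zhou, L., and Song, P. X. K. Online learning and inference for Cox proportional hazards models using renewable sieve estimation. *ICML*, 2026.

Hung, E. K. H. and Yu, Y. Optimal Cox regression under federated differential privacy: coefficients and cumulative hazards. arXiv:2508.19640, 2025.

Iashchinskaia, E. and Gladin, E. Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120, 2026.

Lin, D. Y. and Zeng, D. On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. *Biometrika*, 2010.

Lu, C.-L., et al. WebDISCO: a web service for distributed Cox model learning without patient-level data sharing. *JAMIA*, 2015.

Luo, L. and Song, P. X. K. Renewable estimation and incremental inference in generalized linear models with streaming data sets. *JRSS B*, 2020.

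Quan, M. and Lin, Z. Optimal one-pass nonparametric estimation under memory constraint. *JASA*, 2024.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.

Tarkhan, A. and Simon, N. An online framework for survival analysis: reframing Cox proportional hazards model for large data sets and neural networks. *Biostatistics*, 2024.

Wu, J., Chen, M.-H., Schifano, E. D., and Yan, J. Online updating of survival analysis. *J. Comput. Graph. Stat.*, 2021.

Zeng, L., Tang, W., Ren, Z., and Ding, Y. Mini-batch estimation for deep Cox models: statistical foundations and practical guidance. arXiv:2408.02839, 2026.

## A. Algorithm

1. Set the parameters in (4). Draw $\sigma$ and $\mathcal J$ from a seed shared by all sites.
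2. For each record, add its rounded contributions to the bin counts and to the sums (3).
3. Merge sites or batches by adding their summaries.
4. Minimize $\|\tilde U\|$ over $\Theta$. Report $\hat\beta$ with covariance estimate $\{N\tilde H(\hat\beta)\}^{-1}$.

## B. Proof of Main Theorems

Constants hidden by $\lesssim$ depend only on $d,q,r,L$. All stochastic orders are uniform over the class under consideration.

### B.1. Proof of Theorem 4.1

The following lemma is a version of the correlation bound of Hadar et al. (2019). We include a short proof.

**Lemma B.1** (Correlation detection). *Let $(\alpha_j,v_j)$, $j\le n$, be independent pairs of uniform signs with $\mathbb E\alpha_jv_j=t$. One party sees $\alpha$, the other sees $v$, and they exchange at most $B$ bits. Their acceptance probability $\Gamma(t)$ satisfies*
$$|\Gamma(t)-\Gamma(-t)|\le8t\sqrt B,\qquad 0\le t\le1/2.$$

*Proof.* We first bound $\Gamma'(0)$. By averaging, we may fix the protocol's randomness. Its transcript $\Pi$ then partitions the inputs into at most $2^B$ rectangles.

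At $t=0$, write $\alpha=\mathrm{sign}(g)$ and $v=\mathrm{sign}(g')$ for independent standard Gaussian vectors. Then
$$\Gamma'(0)=\mathbb E[\mathbb I(\text{accept})\,\alpha^\top v]=\frac\pi2\mathbb E[\mathbb I(\text{accept})\,g^\top g'].$$
By Cauchy–Schwarz and the law of total variance,
$$\Gamma'(0)^2\le\frac{\pi^2}4\big\{n-\mathbb E\,\mathrm{Var}(g^\top g'\mid\Pi)\big\}.$$
Given $\Pi$, the two vectors are independent, with covariances $\Sigma,\Sigma'$. Since $x\ge1+\log x$,
$$\mathrm{Var}(g^\top g'\mid\Pi)\ge\mathrm{tr}(\Sigma\Sigma')\ge n+\log\det\Sigma+\log\det\Sigma'.$$
Conditioning on $\Pi$ lowers the differential entropy of $(g,g')$ by at most $B\log2$. Gaussians maximize entropy at a given covariance, so the two log determinants have total expectation at least $-2B\log2$. Hence $|\Gamma'(0)|\le2\sqrt B$ for every protocol.

For $0\le t\le1/2$, let the parties use shared randomness to replace each pair, with probability $t$, by a common uniform sign. This changes correlation $s$ into $t+(1-t)s$. The bound at zero therefore gives $(1-t)|\Gamma'(t)|\le2\sqrt B$. Opposite signs handle negative $t$. Integration completes the proof. □

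It suffices to prove the theorem for two-site protocols. In this subsection only, take $J=\lceil J_*\rceil$ and $h=1/J$. For a small constant $\varepsilon>0$, put
$$\varepsilon_1=\varepsilon h^q,\quad \varepsilon_2=\varepsilon h^r,\quad R=2\sqrt{\log N},\quad \rho=\frac{10^{-3}}{R\sqrt B},\quad \delta=\frac{\varepsilon_1\varepsilon_2\rho}R.$$
Then
$$\delta^2\asymp\frac{J_*}{NB\log^2N}. \tag{5}$$

**Step 1: A family of Cox laws.** Choose a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\psi^2(t-j)=1$. Let $\psi_j(t)=\psi(t/h-j)$ for $1\le j<J$. Thus $\sum_j\psi_j^2=1$ on $[h,1-h]$, and $\int\psi_j^2=h$.

For $u,v\in[-1,1]^{J-1}$, let $u_e$ and $u_o$ be the sums of $u_j\psi_j$ over even and odd $j$. Define $v_e,v_o$ likewise, and set
$$\varphi_1=u_e+v_o,\qquad \varphi_2=v_e+u_o.$$
Distinct bumps of equal parity do not overlap. Consequently,
$$\varphi_1\varphi_2=u_eu_o+v_ev_o+\sum_ju_jv_j\psi_j^2. \tag{6}$$

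Let $\chi\in[-1,1]$ be the first coordinate of $X$ divided by $L$, and let $\bar H(t)=1-t/2$. For $\theta\in\{\pm1\}$, define
$$\beta_0=(\theta\delta/L,0,\dots,0),\qquad \lambda_0=\frac{1+\varepsilon_1\varphi_1}{4\bar H},\qquad H=\bar H\,(1+\varepsilon_2\chi\varphi_2).$$
With $s=2\Delta-1$, prescribe the conditional density of $(Y,s)$ on $[0,1)\times\{\pm1\}$ as
$$f(t,1)=\tfrac14e^{\theta\delta\chi}(1+\varepsilon_1\varphi_1)(1+\varepsilon_2\chi\varphi_2),\qquad f(t,-1)=-H'(t)-f(t,1).$$
Both values equal $1/4+O(\varepsilon)$, because $r\ge1$.

To realize this law, give $T$ the hazard $\lambda_0e^{\theta\delta\chi}=f(t,1)/H$. Give $C$, conditionally independently, the hazard $f(t,-1)/H$ on $[0,1)$ and its remaining mass at 1. Then $\Pr(Y\ge t\mid X)=H(t)$, and $Y$ has an atom of mass $1/2$ at 1.

The $q$-Hölder norm of $\varepsilon_1\varphi_1$ and the $r$-Hölder norm of $\varepsilon_2\varphi_2$ are $O(\varepsilon)$. Also,
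$$G(t\mid X)=H(t)\exp\Big(e^{\theta\delta\chi}\int_0^t\lambda_0\Big),$$
and $r\le q+1$. All these laws therefore belong to $\mathcal P_{q,r}$ when $L\ge L_0(q)$ and $\varepsilon$ is small.

**Step 2: Assigning records to sites.** Define
$$f_1=\tfrac1{12}+\tfrac s4\big(\varepsilon_1u_e+\varepsilon_2\chi u_o+\varepsilon_1\varepsilon_2\chi u_eu_o\big)-\mathbb I(s=-1)\,\varepsilon_2\chi(\bar Hu_o)',$$
$$f_2=\tfrac16-\tfrac1{12}\sum_j\psi_j^2+\tfrac s4\big(\varepsilon_1v_o+\varepsilon_2\chi v_e+\varepsilon_1\varepsilon_2\chi v_ev_o\big)-\mathbb I(s=-1)\,\varepsilon_2\chi(\bar Hv_e)',$$
$$f_{3,j}=\tfrac1{12}\psi_j^2\big\{1+3s\chi(\varepsilon_1\varepsilon_2u_jv_j+\theta\delta)\big\}.$$
These functions are nonnegative. Among the parameters $(u,v,\theta)$, $f_1$ involves only $u$ and $f_2$ involves only $v$.

Let $f^\circ=f_1+f_2+\sum_jf_{3,j}$. By (6),
$$f-f^\circ=\frac s4\Big\{(e^{\theta\delta\chi}-1)(1+\varepsilon_1\varphi_1)(1+\varepsilon_2\chi\varphi_2)-\theta\delta\chi\sum_j\psi_j^2\Big\}.$$
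This is $O\{\delta(\varepsilon_1+\varepsilon_2+\delta)\}$ on $[h,1-h]$ and $O(\delta)$ elsewhere.

Let $Q$ be the labelled law that gives site 1 the subdensity $f_1$, gives site 2 the subdensity $f-f_1$, and splits the atom equally. Define $Q^\circ$ in the same way from $f^\circ$. Since $f^\circ-f_1\ge1/8$, bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$N\,\mathrm{KL}(Q\|Q^\circ)\lesssim N\delta^2(h^{2q}+h)\lesssim\frac{J^{1-2q}+1}{B\log^2N}\longrightarrow0.$$
Replacing $Q$ by $Q^\circ$ thus changes every probability concerning the sample by $o(1)$, uniformly in $(u,v,\theta)$.

**Step 3: Two priors.** Draw independent uniform signs $v_j$ and independent $\xi_j\sim\mathcal N(0,1)$. Under hypothesis $\theta$, put
$$\eta_j=\xi_j-\theta\rho v_j,\qquad u_j=\eta_j/R.$$
With $\kappa=3\varepsilon_1\varepsilon_2/R$, the choice of $\delta$ gives the exact cancellation
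$$f_{3,j}=\tfrac1{12}\psi_j^2\,(1+\kappa s\chi v_j\xi_j). \tag{7}$$
With probability $1-o(1)$, $\max_j|\xi_j|\le R-2$, and then $u$ is admissible. To define the experiment off this event, clip $u_j$ to $[-1,1]$ in $f_1$, and clip $\xi_j$ to $[-R,R]$ in (7).

**Step 4: Poisson sampling.** Given $(\xi,v)$, generate independent Poisson processes of records with intensities $2Nf_1$, $2Nf_2$ and $2Nf_{3,j}$, each multiplied by the covariate law. Site 1 receives the first process and site 2 receives the others. Each site also generates its half of the atom in the same way.

The sites announce their counts, and stop if either exceeds $4N$ or the total is below $N$. This has probability $o(1)$. Otherwise, each shuffles its own records, and they use shared randomness to interleave the two lists uniformly. They run the given protocol on the first $N$ records.

When no clipping occurs, these records are i.i.d. from $Q^\circ$ given the parameters. Since $B\ge\log N$, the total communication is at most $5B$ for large $N$.

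**Step 5: Reduction to correlated signs.** Let $z_j$ be the process generated from $f_{3,j}$, with every mark $s$ replaced by $sv_j$. By (7), the pair $(\xi,z)$ is independent of $v$, and its law does not depend on $\theta$. We may therefore give $z$ to both sites as shared randomness. Site 1 can generate its data from $\eta$, and site 2 can generate its data from $(v,z)$.

The total intensity of $z_j$ is $Nh/3$, whatever the value of $\xi_j$. Given $z$, the $\xi_j$ are independent with positive densities $\pi_j$. For $|\xi|\le R$,
$$\pi_j(\xi)\propto e^{-\xi^2/2}\prod_{(s,\chi)\in z_j}(1+\kappa s\chi\xi).$$
Poisson tail bounds and Hoeffding's inequality show that, with probability $1-o(1)$, every $z_j$ has at most $Nh$ points and
$$\Big|\sum_{z_j}s\chi\Big|\le Nh\kappa R+R\sqrt{Nh}.$$
Call such a $z$ typical. Since $Nh\kappa^2\le1$ and $\kappa R\le1/2$, a typical $z$ satisfies
$$|(\log\pi_j)'(\xi)|\le R+\kappa\Big|\sum_{z_j}s\chi\Big|+2Nh\kappa^2R\le5R,\qquad |\xi|<R. \tag{8}$$

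Given $z$, the pairs $(\eta_j,v_j)$ are independent with densities
$$\tfrac12\pi_j(\eta+\theta\rho v)=\tfrac12\bar\pi_j(\eta)\{1+\theta v\,\tau_j(\eta)\}, \tag{9}$$
where
$$\bar\pi_j(\eta)=\frac{\pi_j(\eta+\rho)+\pi_j(\eta-\rho)}2,\qquad \tau_j(\eta)=\tanh\Big(\frac12\log\frac{\pi_j(\eta+\rho)}{\pi_j(\eta-\rho)}\Big).$$
Note that $\int\tau_j\bar\pi_j=0$. By (8), $|\tau_j(\eta)|\le5R\rho$ when $z$ is typical and $|\eta|\le R-1$.

Clip $\tau_j$ to $[-5R\rho,5R\rho]$ and subtract the $\bar\pi_j$-mean of the result. The resulting function $\tau_j^*$ has mean zero and is bounded by $t_0:=10R\rho$. For typical $z$, replacing $\tau_j$ by $\tau_j^*$ in (9) costs at most $\Pr(|\eta_j|>R-1\mid z)$ in total variation. Summed over $j$ and averaged over $z$, the cost is $o(1)$.

Now suppose the sites hold signs $(\alpha_j,v_j)$ with correlation $\theta t_0$. They draw $z$ from shared randomness, and site 1 draws $\eta_j$ from the probability density
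$$\bar\pi_j(\eta)\{1+\alpha_j\tau_j^*(\eta)/t_0\}.$$
Summing over $\alpha_j$ shows that $(\eta_j,v_j)$ has exactly the density (9) with $\tau_j^*$ in place of $\tau_j$. The simulation uses no communication and no knowledge of $\theta$.

**Step 6: Conclusion.** Accept when the first coordinate of $\check\beta$ is positive. By Steps 2–5 and Lemma B.1, the acceptance probabilities under the two priors differ by at most
$$8t_0\sqrt{5B}+o(1)=0.08\sqrt5+o(1)<\tfrac14.$$
If $\Pr(\|\check\beta-\beta_0\|\ge\delta/L)<1/3$ under every $Q$ in the family, they would differ by at least $1/3-o(1)$. Together with (5), this proves the term involving $B$.

For the term $c/N$, take $u=v=0$ and replace $\delta$ by a small multiple of $N^{-1/2}$. The two labelled laws have divergence $O(\delta^2)$ per record, so Le Cam's two-point bound applies. Taking the larger of the two bounds completes the proof. □

### B.2. Proof of Theorem 4.2

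Return to the parameters (4), and let $p=mh$ be the total length of the active bins. We use
$$Nh^{2q+2r+1}\asymp\log^{-3}N,\qquad \omega^2Mh\to0. \tag{10}$$
Let $\mathcal E$ be the event that
$$\frac1N\sum_{i:Y_i=1}\binom1{X_i}^{\otimes2}\succeq c_1I_{d+1},\qquad \max_jF^{(0)}(I_j)\le c_2h.$$
Under (C1)–(C4), $\Pr(Y=1\mid X)\gtrsim1$, and the density of observed events is bounded above and below. Bernstein's inequality gives $\Pr(\mathcal E)\to1$ for suitable constants $c_1,c_2>0$.

**Lemma B.2** (Pathwise bounds). *On $\mathcal E$, the following hold uniformly in $\beta\in\Theta$ and in the signs, for large $N$.*

*(i) On $I_j$, the functions $\hat\lambda_j$ and $\partial_\beta\hat\lambda_j$ are bounded. The functions $Z$ and $\partial_\beta Z$, and the total variation of $Z$, are $O(\hat\nu_j)$.*

*(ii) $-\partial_\beta U=\hat H+o(p)$ and $\lambda_{\min}(\hat H)\gtrsim\sum_{j\in\mathcal J}\hat w_jF^{(0)}(I_j)$.*

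*(iii) $\|\tilde U-U\|+\|\tilde H-\hat H\|\le N^{-2}$.*

*Proof.* (i) On $\mathcal E$ we have $S^{(0)}\asymp1$. The Gram matrices $(\langle S^{(0)}b_{jl}b_{jl'}\rangle_j)_{l,l'\le k}$ therefore have eigenvalues bounded above and below, and bounded $\beta$-derivatives. This gives the claims for $\hat\lambda_j$.

The weighted polynomial projection that maps $\bar X$ to $\hat\mu_j$ reproduces constants. It and its $\beta$-derivative are bounded in supremum norm. On $I_j$, the functions $S^{(a)}$, $\bar X$ and $\partial_\beta\bar X$ have total variation $O(\hat\nu_j)$. Hence
$$\hat\mu_j=\bar X(t_j)+O(\hat\nu_j),\qquad \partial_\beta\hat\mu_j=\partial_\beta\bar X(t_j)+O(\hat\nu_j)=\hat V_j+O(\hat\nu_j).$$
The variation of a polynomial of degree $k$ is at most a constant times its oscillation. The claims for $Z=S^{(0)}(\bar X-\hat\mu_j)/\langle S^{(0)}\rangle_j$ follow.

(ii) Applying both equations in (1) gives
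$$E^{(1)}(I_j)=F^{(1)}(I_j)-\int_{I_j}\hat\mu_j\,dF^{(0)}.$$
Its derivative is $-F^{(0)}(I_j)\hat V_j+O(h\hat\nu_j)$. By (i), the product in (2) has derivative $O(Mh\hat\nu_j)$. Since $\hat w_j\hat\nu_j\le\omega h$, the total error is $O(p\,\omega Mh)=o(p)$. Each $\hat V_j$ is a weighted covariance in which subjects with $Y_i=1$ have weight of order $1/N$. Thus $\lambda_{\min}(\hat V_j)\gtrsim1$.

(iii) The Taylor error in Section 3.4 is smaller than every power of $1/N$. The Taylor coefficients $\beta^\iota/\iota!$ are absolutely summable, uniformly on $\Theta$. By the bounds on the Gram matrices, $U$ and $\hat H$ are locally Lipschitz in the integrals defining them, with constants polynomial in $N$. A sufficiently large fixed rounding exponent gives the claim. □

Let $s^{(a)}(t)=\mathbb ES^{(a)}(t,\beta_0)$ and $\mu=s^{(1)}/s^{(0)}$. Let $\nu_j,w_j,\mu_j$ be the population versions of $\hat\nu_j,\hat w_j,\hat\mu_j$ at $\beta_0$. The relevant function classes are bounded VC classes, so
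$$\gamma_N:=\max_a\sup_t\|S^{(a)}(t,\beta_0)-s^{(a)}(t)\|+\max_j|\hat\nu_j-\nu_j|=O_p(N^{-1/2}).$$

Call a bin *heavy* if $\max(\nu_j,\hat\nu_j)>\omega h$. There are at most $2J/\omega$ heavy bins. Each bin is active with probability $p$, independently of the data. Markov's inequality gives
$$\#\{j\in\mathcal J:j\text{ heavy}\}=o_p(m),\qquad \sum_{j\in\mathcal J}\hat\nu_j=O_p(p). \tag{11}$$

Steps 1–3 are evaluated at $\beta_0$. Let $dD^{(a)}=dF^{(a)}-S^{(a)}\lambda_0\,dt$. If $g$ is deterministic, bounded and supported on an interval $A$, then $\int g\,dD^{(a)}$ is an average of bounded, independent, centered martingale integrals. In particular,
$$\mathbb E\Big\|\int g\,dD^{(a)}\Big\|^2\lesssim\frac{|A|}N. \tag{12}$$

**Step 1: Sizes of the residuals.** Put $e=\lambda_0-\hat\lambda_j$ on $I_j$. Compare $\hat\lambda_j$ with the Taylor polynomial of $\lambda_0$ in (1), and apply Bernstein's inequality to $\int b_{jl}\,dD^{(0)}$. With probability tending to one,
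$$\|e\|_\infty\lesssim h^q+\sqrt{\frac{\log N}{Nh}}\lesssim h^q, \tag{13}$$
where the last step uses (10) and $r\ge1$.

Let $Z_A$ be the average of $Z$ over a cell $A$, and let $\bar Z$ be the corresponding step function. We claim that
$$\hat w_j\sup_{I_j}\|Z\|\lesssim\omega h^r+\gamma_N,\qquad \hat w_j\int_{I_j}\|Z-\bar Z\|\,dt\lesssim h\Big(\frac{\omega h^r}M+\gamma_N\Big). \tag{14}$$
For $r=1$, this follows from Lemma B.2(i) and $\hat w_j\hat\nu_j\le\omega h$.

For $r>1$, conditions (C2), (C5) and $r\le q+1$ make $s^{(a)}$ and $\mu$ Hölder of order $r$. Taylor expansion and equivalence of norms on polynomials give $\|\mu-\mu_j\|\lesssim h^r$ and $\|(\mu-\mu_j)'\|\lesssim h^{r-1}$ on $I_j$. The population version of $Z$ obeys the same two bounds and differs from $Z$ by $O(\gamma_N)$. This proves (14).

**Step 2: Removing the bias.** Since $E^{(0)}$ annihilates $\hat\mu_j$ on $I_j$,
$$E^{(1)}(I_j)=\int_{I_j}(dD^{(1)}-\hat\mu_j\,dD^{(0)})+\langle S^{(0)}\rangle_j\int_{I_j}Ze\,dt.$$
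Separating diagonal and off-diagonal pairs of cells in $I_j$, the product in (2) equals
$$\sum_AZ_AD^{(0)}(A)+\int_{I_j}\bar ZS^{(0)}e\,dt+\zeta_j,\qquad \zeta_j=\sum_{A\ne A'}\sigma_A\sigma_{A'}Z_AE^{(0)}(A').$$
Therefore, with all sums over active bins,
$$U(\beta_0)=\sum_j\hat w_j\int_{I_j}(dD^{(1)}-\hat\mu_j\,dD^{(0)})+R_1-R_2-R_3, \tag{15}$$
where
$$R_1=\sum_j\hat w_j\int_{I_j}\big(\langle S^{(0)}\rangle_jZ-S^{(0)}\bar Z\big)e\,dt,\quad R_2=\sum_j\hat w_j\sum_{A\subset I_j}Z_AD^{(0)}(A),\quad R_3=\sum_j\hat w_j\zeta_j.$$

The oscillation of $S^{(0)}$ on $I_j$ is $O(\hat\nu_j)$. By (11), (13) and (14),
$$\|R_1\|\lesssim h^q\Big\{p\Big(\frac{\omega h^r}M+\gamma_N\Big)+h(\omega h^r+\gamma_N)\sum_j\hat\nu_j\Big\}=O_p\big(p\,\omega h^{q+r+3/4}+p\,h^qN^{-1/2}\big).$$

There are $mM$ active cells, and $\hat w_j\|Z_A\|\lesssim\omega h$. By (12),
$$\|R_2\|=O_p\Big(\omega h\,mM\sqrt{\frac h{MN}}\Big)=O_p\Big(p\,\omega\sqrt{\frac{Mh}N}\Big).$$

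Given the data and $\mathcal J$, the $\zeta_j$ are centered and uncorrelated, with
$$\mathbb E_\sigma\|\zeta_j\|^2\le2\sum_A\|Z_A\|^2\sum_AE^{(0)}(A)^2. \tag{16}$$
By (13), $E^{(0)}(A)^2\lesssim D^{(0)}(A)^2+h^{2q+2}/M^2$. Use $\hat w_j\|Z_A\|\lesssim\omega h$ with the first term and (14) with the second. This gives
$$\mathbb E_\sigma\|R_3\|^2=O_p\Big(\frac{p\,\omega^2h^2M}N+p\,\omega^2h^{2q+2r+1}+\frac{p\,h^{2q+1}}N\Big).$$
By (10) and $p\le1$, all three remainders are $o_p(\sqrt{p/N})$.

**Step 3: The leading term.** We have $|\hat w_j-w_j|\le\gamma_N/h$. The coefficients of $\hat\mu_j-\mu_j$ in the basis $b_{jl}$ are $O(\gamma_N)$. By (12), replacing $(\hat w_j,\hat\mu_j)$ by $(w_j,\mu_j)$ in the first term of (15) costs
$$O_p\Big(\frac{N^{-1/2}}h\,m\sqrt{\frac hN}\Big)=O_p\Big(\frac p{\sqrt N}(Nh^3)^{-1/2}\Big).$$
This is negligible, because $q>0$ implies $Nh^3\to\infty$.

Let $D_i$ be the counting-process martingale of subject $i$, and define
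$$\ell_{\mathcal J}(\mathcal O_i)=\sum_{j\in\mathcal J}\int_{I_j}\{X_i-\mu(t)\}\,dD_i(t).$$
When $\nu_j\le\omega h$, we have $w_j=1$ and $\|\mu_j-\mu\|\lesssim\omega h$ on $I_j$. The other active bins have total length $o_p(p)$. The martingale isometry, conditionally on $\mathcal J$, now gives
$$U(\beta_0)=\frac1N\sum_i\ell_{\mathcal J}(\mathcal O_i)+o_p\big(\sqrt{p/N}\big). \tag{17}$$
Given $\mathcal J$, the summands are i.i.d., bounded and centered. Their covariance is
$$\mathcal I_{\mathcal J}=\sum_{j\in\mathcal J}\int_{I_j}\big(s^{(2)}-s^{(0)}\mu^{\otimes2}\big)\lambda_0\,dt,$$
whose eigenvalues are of order $p$.

**Step 4: Inverting the estimating equation.** Bernstein's inequality gives $F^{(0)}(I_j)=\{1+o_p(1)\}\int_{I_j}s^{(0)}\lambda_0\,dt$, uniformly in $j$. Together with (11), this yields
$$\hat H(\beta)=\mathcal I_{\mathcal J}+o_p(p)+O(p\|\beta-\beta_0\|).$$
It also gives $\sum_{j\in\mathcal J}\hat w_jF^{(0)}(I_j)\gtrsim p$ with probability tending to one. By Lemma B.2(ii),
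$$(\beta-\beta')^\top\{U(\beta')-U(\beta)\}\gtrsim p\|\beta-\beta'\|^2,\qquad \beta,\beta'\in\Theta. \tag{18}$$

By (17) and (18), $U$ points inward on a sphere about $\beta_0$ of radius $O_p\{(Np)^{-1/2}\}$. Since $Np\ge Nh\to\infty$, this sphere lies in $\Theta$ with probability tending to one. Brouwer's theorem gives a zero $\beta^*$ inside it.

Lemma B.2(iii) then gives $\|U(\hat\beta)\|\le2N^{-2}$, so $\|\hat\beta-\beta^*\|\lesssim N^{-2}/p$. Integrating $\partial_\beta U$ from $\beta_0$ to $\beta^*$, we obtain
$$\hat\beta-\beta_0=\mathcal I_{\mathcal J}^{-1}\frac1N\sum_i\ell_{\mathcal J}(\mathcal O_i)+o_p\{(Np)^{-1/2}\}.$$
This proves the rate. Lindeberg's theorem, applied conditionally on $\mathcal J$ along any sequence of laws, proves the studentized limit.

If $m=J$, then $\ell_{\mathcal J}$ is the efficient score and $\mathcal I_{\mathcal J}=I(\beta_0)$. Under (C1)–(C4), the oracle has the same linear expansion with remainder $o_p(N^{-1/2})$ (Andersen & Gill, 1982). The remaining claims follow. □

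### B.3. Proof of Corollary 4.3

For (i), enlarge the budget to $B'=\max(B,\log N,J_*^{1-2q})$. Since $q>0$, we still have $B'=o(J_*/\log^2N)$, so Theorem 4.1 rules out uniform root-$N$ consistency. Sufficiency follows from Theorem 4.2 with $m=J\lesssim J_*\log N$.

For (ii), $J_*^{1-2q}\le1$, so Theorem 4.1 applies directly. In Theorem 4.2, take $m$ of order $\min(J,B/\log^{d+1}N)$. □

### B.4. Proof of Theorem 4.4

**Upper bound.** Here $k=0$, $p=1$, and $Nh/M$ grows as a power of $N$. With probability tending to one, $\mathcal E$ holds, $F^{(0)}([0,1))\gtrsim1$, and every cell contains a fraction $O(h/M)$ of the observed times.

On this event, $\hat\nu_j\lesssim h$, all weights equal one, and $|E^{(0)}|(A)\lesssim h/M$ for every cell. Lemma B.2 did not use the Cox model, so (18) holds.

Because $S^{(1)}=\bar XS^{(0)}$ and $E^{(0)}(I_j)=0$, the normalized partial likelihood score is
$$U_{\rm or}=\int(dF^{(1)}-\bar X\,dF^{(0)})=\sum_j\Big\{E^{(1)}(I_j)-\int_{I_j}(\bar X-\hat\mu_j)\,dE^{(0)}\Big\}.$$
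On each bin, $\bar X-\hat\mu_j=Z+O(h^2)$, and $Z$ has total variation $O(h)$. Hence
$$\int_{I_j}(\bar X-\hat\mu_j)\,dE^{(0)}=\sum_{A\subset I_j}Z_AE^{(0)}(A)+O(h^3+h^2/M).$$
Summing over bins gives $U-U_{\rm or}=-\sum_j\zeta_j+O(h^{7/4})$. By (16),
$$\mathbb E_\sigma\Big\|\sum_j\zeta_j\Big\|^2\lesssim J\,(Mh^2)\,(h^2/M)=h^3.$$

The oracle does not depend on the signs, so these bounds apply at $\hat\beta_{\rm or}$ whenever it lies in $\Theta$. They give $\|U(\hat\beta_{\rm or})\|=O_p(h^{3/2})=o_p(N^{-1/2})$. By the definition of $\hat\beta$ and Lemma B.2(iii),
$$\|U(\hat\beta)\|\le\|U(\hat\beta_{\rm or})\|+2N^{-2}.$$
The claim now follows from (18).

**Lower bound.** Choose $q\in(0,1)$ with $1/(2q+3)>1/3-\epsilon$, and take $r=1$. For large $L$, the laws constructed in Section B.1 belong to $\mathcal Q$.

Under these laws, $U_{\rm or}(\beta_0)$ is a martingale integral with second moment $O(1/N)$. With probability tending to one, the normalized log partial likelihood is uniformly strongly concave on $\Theta$, by $\mathcal E$ and $F^{(0)}([0,1))\gtrsim1$. The oracle is therefore uniformly root-$N$ consistent on this family, and lies in $\Theta$ with probability tending to one.

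A protocol with the stated property would also be uniformly root-$N$ consistent on the family. This contradicts Section B.1, applied with budget $\max(N^{1/3-\epsilon},\log N,J_*^{1-2q})=o(J_*/\log^2N)$. □
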